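# Answering Adaptive Analytical Queries under Local Differential Privacy: How Many Dimensions Must a User Report?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server collects the sensitive dimensions of $n$ users once, under $\epsilon$-local differential privacy (LDP), and then answers analytical queries on arbitrary cohorts of users. A standard way to handle many dimensions is to let each user report on a few sampled ones. We determine how far this can be pushed when cohorts are chosen after earlier answers are seen.

Let predicates involve $d_q$ of the $d$ dimensions, and let each user's encoder read at most $L$ dimensions, chosen independently of the data. Suppose $\ell=\lfloor L/d_q\rfloor\ge1$ and $d\ge(\ell+1)d_q$. For a fixed schema and fixed $\epsilon\le1$, the optimal error on $n^2$ adaptive COUNT queries, in the worst case over tables and analysts, is

$$n^{1/(2-2^{-\ell})}$$

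up to logarithmic factors. The successive values are $n^{2/3},n^{4/7},n^{8/15},\dots$, whereas non-adaptive queries have error $\tilde O(\sqrt n)$ already for $\ell=1$. The lower bound holds for every estimation algorithm. The matching mechanism makes $\ell$ reports do the work of $2^\ell-1$ independent ones, so about $\log_2\log_2 n$ reports per user restore error $\tilde O(\sqrt n)$.

## 1 INTRODUCTION

Services that analyze user data often know some attributes exactly and receive others only through LDP reports. Wang et al. [1] study multi-dimensional analytical (MDA) queries in this setting. Such a query sums a public measure over the users who satisfy a predicate on sensitive dimensions. Privacy is enforced at collection time, so it survives any number of queries. Their accuracy bounds concern a query that is fixed independently of the reports.

**Data model and application scenarios.** Analysts usually read one answer before writing the next query. For example, an analyst counts high earners in each store, selects the stores with large counts, and asks about the ages of their customers. The second cohort now depends on the noise in the reports.

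**Example 1.1.** *The estimators of [1] answer a COUNT query by adding one unbiased term per user in the cohort. Suppose all users hold the same tuple, which fails the predicate, and the terms have positive variance. The analyst queries each singleton cohort, and then the cohort of users whose answer was positive. The last count is $0$, but its estimate is $\Omega(n)$ with high probability. This is the usual overfitting attack from adaptive data analysis [7].*

**Challenges.** A better estimation algorithm might repair this example. The harder question is whether the reports contain enough information for any algorithm to succeed.

The answer depends on a design choice central to [1]. Their HIO mechanism gains accuracy by partitioning users instead of the privacy budget. Their SC mechanism, intended for $d_q\ll d$, still splits the budget over all $d$ dimensions. The natural improvement is to partition users over small sets of dimensions too, as is done in [2, 3]. We ask how few dimensions per user are enough.

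**Contributions.** We determine the optimal exponent of $n$ under the assumptions stated in the abstract (Theorem 7).

| $\ell=\lfloor L/d_q\rfloor$ | 1 | 2 | 3 | general |
|---|---|---|---|---|
| Non-adaptive queries | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| Adaptive queries | $n^{2/3}$ | $n^{4/7}$ | $n^{8/15}$ | $n^{1/(2-2^{-\ell})}$ |

Table 1: Optimal COUNT error up to logarithmic factors, for a fixed schema with $d\ge(\ell+1)d_q$

The lower bound uses only $\ell+1$ rounds of queries. It holds even if the sampled dimensions are sent without noise. In particular, when $d\ge4$, no post-processing lets the pair-sampling encoders of [2] answer adaptive two-dimensional queries with error $o(n^{2/3})$.

The upper bound applies to SUM queries with arbitrary real weights, and its error scales with the Euclidean norm of each query's weights. Clients simply send $\ell$ ordinary reports. All the new work is done by the server.

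**Organization.** Section 2 defines the model. Section 3 builds many copies of the data from few reports, and Section 4 uses them in our mechanism. Section 5 gives the lower bound. Sections 6 and 7 discuss limitations and related work. Proofs are in Appendix A.

## 2 PRELIMINARIES

### 2.1 Queries and Privacy

User $i\in[n]$ holds a sensitive tuple $t_i\in[m]^d$, where $m\ge2$. A predicate $C:[m]^d\to\{0,1\}$ is a conjunction of range constraints on at most $d_q$ dimensions. A *query* is a pair $(w,C)$ with $w\in\mathbb R^n$, and its exact answer is

$$\sum_{i=1}^n w_i\,C(t_i).$$

The vector $w$ combines the public measure with any public filter, as in [1, Section 7]. A *COUNT query* has $w\in\{0,1\}^n$, the indicator of a *cohort*. Any cohort is allowed, for instance a list of row identifiers. The server learns $w$ when the query is issued.

An encoder is *$\epsilon$-LDP* if changing its input changes the probability of any set of outputs by a factor of at most $e^\epsilon$. A *mechanism* consists of encoders, run once before any query, and a processor that answers queries from the reports. The processor may be randomized and may keep state.

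### 2.2 Adaptive Accuracy and Dimension Sampling

An *analyst* chooses each query from the earlier answers. It sees neither the reports nor the mechanism's coins.

**Definition 1 (Adaptive Accuracy).** *A mechanism answers $k$ adaptive queries within a given error with probability $1-\beta$ if, for every table and every analyst asking at most $k$ queries, all answers are within that error with probability at least $1-\beta$.*

Since the definition ranges over all pairs of a table and an analyst, cohorts may be correlated with the sensitive data. It suffices to consider deterministic analysts.

**Definition 2 (Dimensions Read).** *A mechanism reads at most $L$ dimensions if a random seed $\omega$, independent of the table, determines sets $I_i\subseteq[d]$ with $|I_i|\le L$ such that user $i$'s report is a function of $\omega$ and $t_i[I_i]$.*

The seed includes all private and shared coins of the encoders. Throughout, we write

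$$\alpha_\ell=\frac1{2^{\ell+2}-2},\qquad\text{so that}\qquad \frac12+\alpha_\ell=\frac1{2-2^{-\ell}}.$$

## 3 MANY COPIES FROM FEW REPORTS

### 3.1 A Base Oracle

A *$K$-bounded oracle* is an $\epsilon_0$-LDP encoder $\mathcal B$, with $\epsilon_0\le1$ and finite output set $\mathcal Y$, together with functions $f_C:\mathcal Y\to[-K,K]$ such that $\mathbf E f_C(\mathcal B(t))=C(t)$ for all $t$ and $C$. One is obtained by running a binary version of HIO [1] on sampled dimensions, much as LHIO [2] does for pairs.

**Lemma 3 (Sampled HIO).** *For every $\epsilon_0\le1$ there is an $\epsilon_0$-LDP oracle that reads $d_q$ dimensions and is $K$-bounded for*

$$K=\frac3{\epsilon_0}\binom d{d_q}\bigl(2\lceil\log_2m\rceil+2\bigr)^{d_q}.$$

By Hoeffding's inequality, one report per user answers $k$ non-adaptive queries within $K\|w\|_2\sqrt{2\ln(2k/\beta)}$ with probability $1-\beta$. For fixed $\epsilon$, error $\Omega(\sqrt n)$ is necessary even for a single count [4].

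### 3.2 Superincreasing Assignment

Suppose each user sends $\ell$ independent runs of $\mathcal B$. Set

$$R=2^\ell-1,\qquad p=\frac1{2R}.$$

The server will form $R$ copies of the data. For each user $i$ it independently draws a set $A_i\subseteq[R]$ of size at most $\ell$, and gives each $r\in A_i$ a different report $y_{i,r}$ of that user. We call $Z_i=(A_i,(y_{i,r})_{r\in A_i})$ the user's *state*. For $f:\mathcal Y\to\mathbb R$ define

$$Y_i^r(f)=\mathbf 1[r\in A_i]\,f(y_{i,r}),\qquad P_i(f)=\mathbf Ef(\mathcal B(t_i)).$$

The copies are dependent, since a user appears in at most $\ell$ of them. However, the answers will depend on a user's entry in copy $r$ with strength only about $\delta^r$, for a small $\delta$. Copy $r$ therefore needs to look independent only of groups of copies whose indices sum to less than $r$.

Call $S\subseteq[R]$ *superincreasing* if each element exceeds the sum of the smaller ones.

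**Proposition 4 (Assignment).** *i) There is a distribution on sets $A\subseteq[R]$ such that $\Pr[S\subseteq A]$ equals $p^{|S|}$ for superincreasing $S$ and $0$ for all other $S$. It satisfies $|A|\le\ell$ and $\Pr[A=\emptyset]\ge1/2$.*

*ii) Draw $A_i$ from this distribution. If $r,r_1,\dots,r_j\in[R]$ and $r_1+\dots+r_j<r$, where $j=0$ and repetitions are allowed, then for all functions $f,f_1,\dots,f_j$,*

$$\mathbf E\Bigl[\bigl(Y_i^r(f)-pP_i(f)\bigr)\prod_{a=1}^jY_i^{r_a}(f_a)\Bigr]=0.$$

## 4 THE CASCADE MECHANISM

### 4.1 Tracking Differences of Copies

Let $\nu$ be the output distribution of $\mathcal B$ on some fixed tuple, and put $\|f\|^2=\mathbf E_\nu f^2$. Since $\epsilon_0\le1$, we have $P_i(f^2)\le e\|f\|^2$.

A *vector* $v=(v_1,\dots,v_n)$ has one function on $\mathcal Y$ per user. Write

$$|v_i|=\max_y|v_i(y)|,\quad \langle u,v\rangle=\sum_i\mathbf E_\nu[u_iv_i],\quad Y^r(v)=\sum_iY_i^r(v_i),\quad P(v)=\sum_iP_i(v_i).$$

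A query with $w\neq0$ is represented by $v_i=w_if_C/(K\|w\|_2)$. Then $\sum_i|v_i|^2\le1$, and the exact answer is $K\|w\|_2P(v)$.

Put $Y^0=0$ and $D^r=Y^r-Y^{r-1}$, so that $Y^R=D^1+\dots+D^R$. For each $r$, a *tracker* predicts $D^r(v)$ from stored hypotheses, which it updates only when a noisy test detects an error. The sum of the predictions approximates $Y^R(v)$.

Informally, if the answers bias each entry of copy $r-1$ by $\delta^{r-1}$, then tracker $r$ must learn a vector of squared norm $n\delta^{2r-2}$. At noise scale $\tau$ this takes about $n\delta^{2r-2}/\tau^2$ updates, which bias each entry of copy $r$ by about $\delta^{r-1}/\tau^2$. Thus $\delta\approx\tau^{-2}$. Balancing $\tau$ against the final bias $\delta^R\sqrt n$ gives $\tau\approx n^{1/(4R+2)}=n^{\alpha_\ell}$.

To use Proposition 4, we need this bound for every user and not only on average. Each tracker therefore records how much each user has taken part in updates, and moves overused users to a new class.

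### 4.2 The Algorithm

The parameters are

$$J=\lfloor\log_2n\rfloor+1,\qquad N=RJ(k+n+1),\qquad \Lambda=J+\lceil\ln(14N/\beta)\rceil,$$

$$\delta=\tfrac12n^{-1/(2R+1)},\quad \tau=\frac{45R^{1/4}}{\sqrt\delta},\quad \eta=\frac{\Lambda\tau}2,\quad \kappa=\frac1{5\Lambda\sqrt R},\quad \lambda_r=\Bigl(\frac{\kappa\tau\delta^r}2\Bigr)^2.$$

> **Client side:** Send $\ell$ independent runs of $\mathcal B$, each with budget $\epsilon/\ell$.
>
> **Server side, setup:** Form the copies as in Proposition 4. Each tracker $r\in[R]$ has its own hypotheses $h_0=\dots=h_{J-1}=0$. It also keeps its own *class* and *load* for every user, both initially $0$.
>
> **Server side, query $(w,C)$:** If $w=0$, return $0$. Otherwise form $v$ and set $a=0$. Call user $i$ *heavy* for tracker $r$ if $|v_i|^2>\lambda_r$. For each tracker $r$, and for $c=0,\dots,J-1$ in order:
>
> 1. Let $u$ agree with $v$ on the non-heavy users now in class $c$, and be zero elsewhere.
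> 2. Let $g=D^r(u)-\langle h_c,u\rangle$. Draw $o\in\{-1,0,1\}$ with probability proportional to $\exp(og/\tau-2\Lambda|o|)$.
> 3. If $o=0$, add $\langle h_c,u\rangle$ to $a$ and go on to the next class.
> 4. Otherwise set $h_c\leftarrow h_c+o\eta u$ and add $|u_i|^2$ to each user's load. Move every user whose load exceeds $\lambda_r$ to class $c+1$, with load $0$. Return to line 1.
>
> Output $K\|w\|_2\,a/p$. Abort as soon as a user reaches class $J$ or a hypothesis has been updated more than $n$ times.

Algorithm 1: The cascade mechanism

We call an execution of line 2 a *test*. There are at most $N$ tests in total.

**Theorem 5 (Cascade).** *Let $1\le\ell\le\log_2n$ and $\epsilon\le1$, and let $\mathcal B$ be a $K$-bounded oracle with budget $\epsilon/\ell$. i) Algorithm 1 is $\epsilon$-LDP. With the oracle of Lemma 3 it reads at most $\ell d_q$ dimensions. ii) For all $k\ge1$ and $0<\beta\le1/2$, with probability $1-\beta$ it answers $k$ adaptive queries within*

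$$O\Bigl(K\,2^{9\ell/4}\,\log n\,\log\frac{nk}\beta\Bigr)\cdot n^{\alpha_\ell}\,\|w\|_2,$$

*where the implied constant is absolute.*

## 5 A LOWER BOUND FOR DIMENSION SAMPLING

### 5.1 Forcing the Server to Estimate a Correlation

Consider two binary dimensions, of which each user reports one. The analyst first asks for sums of the first dimension over many small blocks of users. It gives each block a sign according to the answer, and then asks for the signed sum of the second dimension.

Accurate answers in the first round must correlate with the first dimension of individual users. Hence the exact answer in the second round depends on the correlation between the two dimensions. The reports say nothing about that correlation.

If users report more dimensions, the server can estimate this correlation, and accuracy forces it to. Its answers then depend on products of two dimensions, and the analyst repeats the attack with a third. Each repetition roughly squares the block size.

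**Theorem 6 (Lower Bound).** *Let $\ell\ge1$ and $L<(\ell+1)d_q\le d$. Suppose a mechanism, private or not, reads at most $L$ dimensions and answers $2^{d_q}n$ adaptive COUNT queries within $E\sqrt n$ with probability $1/2$. Then*

$$E\ge\frac{n^{\alpha_\ell}}{10^4\,2^{d_q}(\ell+1)}-1.$$

*This holds even if analysts are limited to $\ell+1$ rounds of queries.*

### 5.2 Performance Comparison

Together, the two theorems give our main result.

**Theorem 7 (Optimal Error).** *Fix $d_q$, $m\ge2$ and $\epsilon\le1$. Consider $\epsilon$-LDP mechanisms that answer $n^2$ adaptive COUNT queries with probability $1/2$, as $n\to\infty$.*

*i) Fix $d$ and $L$ with $\ell=\lfloor L/d_q\rfloor\ge1$ and $d\ge(\ell+1)d_q$. The least error of a mechanism that reads at most $L$ dimensions is*

$$\Omega\bigl(n^{1/(2-2^{-\ell})}\bigr)\quad\text{and}\quad O\bigl(n^{1/(2-2^{-\ell})}\log^2n\bigr).$$

*ii) Let $d_q\log_2\log_2n\le d\le\log^{O(1)}n$. Error $\sqrt n\log^{O(1)}n$ is achievable by reading $d_q\lceil\log_2\log_2n\rceil$ dimensions. For every fixed $c\in(0,1)$, it is not achievable by reading $(1-c)d_q\log_2\log_2n$ dimensions.*

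For comparison with [1], fix $d_q$ and take $\ell=\lceil\log_2\log_2n\rceil$. The squared error in Theorem 5 becomes

$$\binom d{d_q}^2\frac{\log^{2d_q}m}{\epsilon^2}\,\|w\|_2^2\cdot\log^{O(1)}\frac{nk}\beta .$$

Apart from the last factor, this matches the single-query bound of HIO when $d=d_q$ [1, Theorem 9]. Its dependence on $d$, $m$ and $\epsilon$ is also no worse than the factor $d^{2d_q}\log^{3d_q}m/\epsilon^{2d_q}$ of SC [1, Theorem 11]. Here the bound holds for all $k$ adaptive queries at once.

## 6 EXTENSIONS AND DISCUSSION

**Other predicates and encoders.** The proof of Theorem 5(ii) uses only the definition of a bounded oracle. It therefore covers categorical dimensions and AND-OR predicates, with the corresponding $K$. For $\ell=1$ it applies to reports that have already been collected with such an oracle.

**Scope of the lower bound.** Theorem 6 uses arbitrary cohorts that are correlated with the table and are not known to the server in advance. It does not cover a small fixed menu of cohorts, or protocols that contact users again after seeing a query. It also does not cover encoders that may read all $d$ dimensions, such as the original HIO and SC.

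**Constants.** Our results are asymptotic, and we report no experiments. We do not claim that the logarithmic factors, or the dependence on $d$, $m$ and $\epsilon$, are optimal.

## 7 RELATED WORK

**LDP analytics.** The query model and the hierarchical encoder come from [1]. Encoders that sample dimensions appear in [2, 3]. Edmonds, Nikolov and Ullman [5] nearly characterize the cost of fixed workloads. Bassily [6] handles adaptive linear queries by collecting reports as queries arrive, whereas our data is collected once.

**Adaptive data analysis.** This area [7, 8] studies adaptive queries to a distribution, given independent samples. Private multiplicative weights [9] gives sample complexity cubic in the inverse accuracy [8], which is the analogue of our $n^{2/3}$ upper bound for $\ell=1$. Lyu and Talwar [10] show that this rate is essentially necessary for algorithms that are also accurate on their sample. Theorem 6 concerns a different model and puts no restriction on the processor.

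The closest work to our upper bound is by Gribelyuk et al. [11]. They use a hierarchy of sample blocks in which corrections become rarer toward the top. They also analyze samples by conditioning on the complete transcript and revealing them one at a time. Both ideas appear in our proof. They have independent samples of whole records, while our copies must be made from a few partial views of each fixed user. With only $\ell$ independent copies, our analysis would give $1/(4\ell+2)$ in place of $\alpha_\ell$. To our knowledge, the superincreasing assignment, the power-series argument that exploits it (Lemma 8), and the matching lower bound are new.

**Other techniques.** Our trackers follow the iterative constructions of [9, 12], and Nikolov and Tang [13] give a layered construction of this kind. Charging individual users only for the tests that fire follows Kaplan, Mansour and Stemmer [14]. The distribution in Proposition 4 is defined by inclusion-exclusion in the manner of Shearer [15]. Each step of our lower bound is a fingerprinting or score argument [16, 17], using the cosine-squared prior familiar from the van Trees inequality. Masking by random signs is used in the lower bounds of Hardt and Ullman [18].

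## 8 CONCLUSIONS

For a fixed schema with enough dimensions, sampling a few of them preserves the $\sqrt n$ error rate for queries chosen in advance. For worst-case adaptive cohorts it costs a polynomial factor that no processor can remove. We have found the exponent of this factor. It roughly halves with every additional $d_q$ dimensions that a user reports.

## A PROOFS

### Proof of Lemma 3

Let $m'=\lceil\log_2m\rceil+1$ be the number of levels in the dyadic hierarchy on one dimension. The user picks a uniformly random set $I$ of $d_q$ dimensions and one of the $(m')^{d_q}$ levels of their product hierarchy. She picks a hash function $\chi$ from a finite family that gives pairwise independent uniform signs to the cells of that level.

She sends these choices and a sign $b$. It equals $\chi(\text{her cell})$ with probability $e^{\epsilon_0}/(1+e^{\epsilon_0})$ and is the opposite sign otherwise. This is $\epsilon_0$-LDP.

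Given $C$, fix a set $I_C$ of exactly $d_q$ dimensions containing those that $C$ uses. Every interval is a disjoint union of dyadic intervals, at most two per level. So $C$ is a disjoint union of cells, at most $2^{d_q}$ per product level. Define

$$f_C=\mathbf 1[I=I_C]\binom d{d_q}(m')^{d_q}\coth(\epsilon_0/2)\;b\sum_X\chi(X),$$

where $X$ ranges over those cells on the reported level. Given $I$ and the level, $\mathbf E[b\chi(X)]$ is $\tanh(\epsilon_0/2)$ if $X$ is the user's cell and $0$ otherwise. Hence $f_C$ is unbiased. The bound follows from $\coth(\epsilon_0/2)\le3/\epsilon_0$. □

### Proof of Proposition 4

i) Define

$$\Pr[A=S]=\sum_{S'\supseteq S,\ S'\text{ superincreasing}}(-1)^{|S'\setminus S|}p^{|S'|}.$$

Subsets of superincreasing sets are superincreasing, so the sum is empty unless $S$ is superincreasing. In that case it is at least $p^{|S|}(2-(1+p)^R)\ge p^{|S|}(2-\sqrt e)>0$. Möbius inversion gives the stated values of $\Pr[S\subseteq A]$, and $S=\emptyset$ shows that the total mass is $1$.

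By induction, the $j$-th smallest element of a superincreasing set is at least $2^{j-1}$. Since $R<2^\ell$, we get $|A|\le\ell$. Also $\Pr[A\ne\emptyset]\le Rp=1/2$.

ii) Let $S=\{r_1,\dots,r_j\}$. As $r$ exceeds the sum of $S$, we have $r\notin S$, and $S\cup\{r\}$ is superincreasing exactly when $S$ is. Therefore

$$\Pr[S\cup\{r\}\subseteq A_i]=p\Pr[S\subseteq A_i].$$

Given $A_i$, the assigned reports are independent runs of $\mathcal B(t_i)$. So there is a number $c_0$ such that $\prod_aY_i^{r_a}(f_a)$ has mean $c_0\Pr[S\subseteq A_i]$, while its product with $Y_i^r(f)$ has mean $c_0P_i(f)\Pr[S\cup\{r\}\subseteq A_i]$. The claim follows. □

### A lemma for Theorem 5

Fix a table and a deterministic analyst. Let $\Pi$ be the sequence of all test outcomes, up to the end of the interaction or an abort. It determines all queries, test vectors, hypotheses and answers.

In each class of tracker $r$, a user accumulates load at most $2\lambda_r$. So on every transcript and for every user $i$,

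$$\sum_{\text{tests }t\text{ of tracker }r}|o_t|\,|u_{t,i}|^2\le2J\lambda_r. \tag{1}$$

Define the random linear functionals

$$\bar Y_i^r(f)=\mathbf E\bigl[Y_i^r(f)\mid\Pi,Z_1,\dots,Z_{i-1}\bigr].$$

**Lemma 8.** *For each $i\in[n]$ and $r\in[R]$, with probability at least $1-e^{-\Lambda}$,*

$$|\bar Y_i^r(f)-pP_i(f)|\le35\,\delta^r\|f\|\quad\text{for all }f.$$

*Proof.* Condition on the states $Z_{-i}$ of the other users. Let $\mathbf E_0$ denote expectation over $\Pi$ when user $i$ has the empty state $A_i=\emptyset$. In that experiment, let $\mathbf E_t$ denote expectation over the outcome $o$ of test $t$, given the earlier outcomes.

*Step 1: the likelihood ratio.* Let $z$ be a possible state of user $i$, with functionals $Y_z^1,\dots,Y_z^R$ and $Y_z^0=0$. For a test $t$ of tracker $r'$ and for $\zeta\in\mathbb C$, put

$$\phi_t=\frac{\zeta^{r'}Y_z^{r'}(u_{t,i})-\zeta^{r'-1}Y_z^{r'-1}(u_{t,i})}\tau,\qquad F_z(\zeta)=\prod_t\frac{e^{o_t\phi_t}}{\mathbf E_te^{o\phi_t}}.$$

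By line 2 of the algorithm, $F_z(1)$ is the probability of $\Pi$ under state $z$ divided by its probability under the empty state.

For $|\zeta|\le1/\delta$ we have $|\phi_t|\le2\delta^{-r'}|u_{t,i}|/\tau=\kappa|u_{t,i}|/\sqrt{\lambda_{r'}}$. Tests exclude heavy users, so together with (1) this gives

$$|\phi_t|\le\kappa,\qquad \sum_t|o_t||\phi_t|^2\le2JR\kappa^2. \tag{2}$$

*Step 2: moments.* Fix such a $\zeta$ and one test. Write $s=\Lambda|\phi_t|\le1/5$, $x=\operatorname{Re}\phi_t$, $\bar o=\mathbf E_to$ and $q=\mathbf E_t|o|$. Since $|e^y-1-y|\le|y|^2$ for $|y|\le1$,

$$\operatorname{Re}\mathbf E_te^{o\phi_t}\ge1+\bar ox-q|\phi_t|^2>0.$$

Thus $F_z$ is analytic on a neighborhood of the disc $|\zeta|\le1/\delta$. Bernoulli's inequality gives

$$|\mathbf E_te^{o\phi_t}|^\Lambda\ge1+\Lambda\bar ox-qs^2.$$

For $o=\pm1$, the number $y=\Lambda ox-5s^2$ satisfies $|y|\le2s$, so $e^y\le1+\Lambda ox-s^2$. Hence

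$$\mathbf E_t\bigl[|e^{o\phi_t}|^\Lambda e^{-5|o|s^2}\bigr]\le1+\Lambda\bar ox-qs^2.$$

The last two displays show that the partial products of $|F_z(\zeta)|^\Lambda\exp(-5\Lambda^2\sum_t|o_t||\phi_t|^2)$ form a supermartingale of bounded length. By (2),

$$\mathbf E_0|F_z(\zeta)|^\Lambda\le e^{10\Lambda^2JR\kappa^2}=e^{2J/5}\le e^\Lambda.$$

Expand $F_z(\zeta)=\sum_jF_{z,j}\zeta^j$. Cauchy's formula on $|\zeta|=1/\delta$ and Minkowski's inequality give $(\mathbf E_0|F_{z,j}|^\Lambda)^{1/\Lambda}\le e\delta^j$. Since $\delta\le1/2$, the tail $G_z=\sum_{j\ge r}F_{z,j}$ satisfies

$$\mathbf E_0|G_z|^\Lambda\le(2e\delta^r)^\Lambda. \tag{3}$$

*Step 3: the low-order terms cancel.* Fix $\Pi$. The product defining $F_z$ is an analytic function of the variables $\phi_t$ near $0$, and its Taylor coefficients do not depend on $z$. In each $\phi_t$, the functional $Y_z^{r'}$ is multiplied by $\zeta^{r'}$. Therefore $F_{z,j}$ is a finite linear combination of products $\prod_aY_z^{r_a}(f_a)$ with $\sum_ar_a=j$, whose coefficients and functions $f_a$ do not depend on $z$.

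Let $\mathbf E_z$ average over the prior distribution of the state. By Bayes' rule and Proposition 4(ii),

$$\mathbf E[Y_i^r(f)\mid\Pi,Z_{-i}]-pP_i(f)=\frac{\mathbf E_z[(Y_z^r(f)-pP_i(f))\,G_z]}{\bar F},\qquad \bar F=\mathbf E_zF_z(1).$$

The empty state has probability at least $1/2$ and likelihood ratio $1$, so $\bar F\ge1/2$. The variance of $Y_z^r(f)$ is at most $pP_i(f^2)\le(e/2)\|f\|^2$.

Let $b$ be the supremum of the absolute value of the left side over $\|f\|\le1$. By Cauchy–Schwarz, $b\le\sqrt{e/2}\,(\mathbf E_zG_z^2)^{1/2}/\bar F$. The true law of $\Pi$ has density $\bar F$ with respect to its law under the empty state. By Jensen's inequality and (3),

$$\mathbf E\,b^\Lambda\le(e/2)^{\Lambda/2}\,\mathbf E_0\bigl[\bar F^{1-\Lambda}\,\mathbf E_z|G_z|^\Lambda\bigr]\le\bigl(4e\sqrt{e/2}\;\delta^r\bigr)^\Lambda.$$

The corresponding supremum for $\bar Y_i^r$ is at most $\mathbf E[b\mid\Pi,Z_1,\dots,Z_{i-1}]$, so it obeys the same moment bound. Markov's inequality and $4e^2\sqrt{e/2}<35$ complete the proof. □

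### Proof of Theorem 5

Part i) follows by composition over the $\ell$ runs. For part ii), define $\bar Y^r(v)$, $\bar D_i^r$ and $\bar D^r(v)$ from the $\bar Y_i^r$ by the same sums and differences as before.

*Good events.* We use three events.

(a) The bound of Lemma 8 holds for all $i$ and $r$. This fails with probability at most $Ne^{-\Lambda}$.

(b) Every test with $o\ne0$ has $og\ge2\eta$, and every test with $o=0$ has $|g|\le6\eta$. Since $2\eta=\Lambda\tau$, line 2 shows that each test violates this with probability at most $3e^{-\Lambda}$.

(c) We have $|D^r(u)-\bar D^r(u)|\le\eta$ whenever $u$ is a test vector of tracker $r$ or the restriction of a query to its heavy users. We also have $|Y^R(v)-\bar Y^R(v)|\le\eta/2$ for every query $v$.

For (c), condition on $\Pi$, which fixes all these vectors. Then $Y^r(u)-\bar Y^r(u)$ is a sum of martingale differences over the users. The $i$-th difference lies in an interval of length $2|u_i|$, and $\sum_i|u_i|^2\le1$. By the Azuma–Hoeffding inequality, the sum exceeds $\eta/2$ in absolute value with probability at most $2e^{-\eta^2/8}\le2e^{-\Lambda}$. At most $5N$ such sums are needed.

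All three events therefore hold with probability at least $1-14Ne^{-\Lambda}\ge1-\beta$. Assume that they do.

*The algorithm does not abort.* Put $\mu_r=70\delta^{r-1}$. By (a),

$$|\bar D_i^r(f)|\le\mu_r\|f\|.$$

For $r\ge2$ this holds because the terms $pP_i(f)$ cancel. For $r=1$ it holds because $|pP_i(f)|\le\|f\|$. Our parameters give

$$\frac{\mu_r^2}{\eta^2\lambda_r}=\frac{1400^2R}{\delta^2\tau^4}=\frac{1400^2}{45^4}<\frac12. \tag{4}$$

Fix a tracker $r$. Let $n_c$ be the number of users who ever enter class $c$, and let $U_c$ be the number of updates of $h_c$. Consider the potential $\Psi(h)=\bar D^r(h)-\frac12\langle h,h\rangle$. By (b), (c) and $\langle u,u\rangle\le1$, each update increases $\Psi(h_c)$ by

$$\eta\,o\bigl(\bar D^r(u)-\langle h_c,u\rangle\bigr)-\tfrac12\eta^2\langle u,u\rangle\ge\tfrac12\eta^2.$$

The vector $h_c$ is supported on at most $n_c$ users, so

$$\Psi(h_c)\le\mu_r\sqrt{n_c\langle h_c,h_c\rangle}-\tfrac12\langle h_c,h_c\rangle\le\tfrac12\mu_r^2n_c.$$

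Thus $U_c\le\mu_r^2n_c/\eta^2$, which is at most $n$ because $\eta\ge70$.

Each update adds total load at most $1$, so (4) gives $n_{c+1}\le U_c/\lambda_r\le n_c/2$. Hence $n_J\le n2^{-J}<1$. Neither abort condition occurs.

*Accuracy.* Fix a query $v$ and a tracker $r$. Users move only upward, and classes are processed in increasing order. So the last test vectors of the $J$ classes, together with the heavy part $v'$ of $v$, sum to $v$. By (b), each class contributes prediction error at most $6\eta$.

For the heavy part,

$$\sum_i\|v_i'\|\le\sum_i|v_i|^2/\sqrt{\lambda_r}\le1/\sqrt{\lambda_r}.$$

By (c) and (4), $|D^r(v')|\le\eta+\mu_r/\sqrt{\lambda_r}\le2\eta$.

Summing over trackers gives $|a-Y^R(v)|\le8RJ\eta$. Then (a), (c) and $\sum_i\|v_i\|\le\sqrt n$ give

$$|a-pP(v)|\le8RJ\eta+\eta/2+35\delta^R\sqrt n.$$

Since $\alpha_\ell=1/(4R+2)$, we have $\delta^R\sqrt n\le n^{\alpha_\ell}$ and $\eta=O(\Lambda R^{1/4}n^{\alpha_\ell})$. Also $\Lambda=O(\log(nk/\beta))$, because $R\le n$. Multiplying by $K\|w\|_2/p=2RK\|w\|_2$ proves the theorem. □

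### Proof of Theorem 6

We construct a random table and a random analyst, independent of the mechanism's coins. By averaging, all answers are accurate with probability at least $1/2$. Notation in this proof is separate from that of Section 4.

*Blocks.* Put $H=\ell+1$ and $\gamma=1/(2H)$. Let $M$ be the largest power of two with $M^{2^H-1}\le n$, so that $\sqrt{2M}>n^{\alpha_\ell}$. The claim is trivial if $M=1$, so assume $M\ge2$.

We use only the first $n_0$ users, where $n_0$ is the largest power of two not exceeding $n$. For $j=0,\dots,H$, partition them into consecutive *level-$j$ blocks* of size $s_j=M^{2^j-1}$. For $j\ge1$, a level-$j$ block has $N_j=s_j/s_{j-1}$ children, and

$$\sqrt{s_j}/N_j=1/\sqrt M. \tag{5}$$

*Hidden variables.* Give each block $B$ of level at least $1$ an independent parameter $\theta_B\in[-1,1]$ with density $\rho(\theta)=\cos^2(\pi\theta/2)$. Let

$$\psi_B=-\rho'(\theta_B)/\rho(\theta_B)=\pi\tan(\pi\theta_B/2).$$

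Direct integration gives

$$\mathbf E[\theta_B\psi_B]=\mathbf E|\theta_B\psi_B|=1,\qquad \mathbf E|\psi_B|=2,\qquad \mathbf E\psi_B^2=\pi^2.$$

Write $\theta_{ij}$ for the parameter of the level-$j$ block containing user $i$. Given the parameters, draw independent vectors $x_i\in\{\pm1\}^H$ whose first $j$ coordinates have probability mass function

$$p_{ij}=2^{-j}\Bigl(1+\gamma\sum_{a\le j}\theta_{ia}\,x_{i1}\cdots x_{ia}\Bigr).$$

These marginals are consistent, and the bracket lies in $[1/2,3/2]$. Define

$$g_{ij}=\frac{\partial\log p_{ij}}{\partial\theta_{ij}}=\frac{\gamma\,x_{i1}\cdots x_{ij}}{2^jp_{ij}}.$$

Then $|g_{ij}|\le1$ and $\mathbf E[g_{ij}\mid\theta]=0$. Writing $x_{\le j}$ for the first $j$ coordinates of all users, we also have

$$\mathbf E[x_{i1}\mid\theta]=\gamma\theta_{i1},\qquad \mathbf E[x_{i,j+1}\mid\theta,x_{\le j}]=\theta_{i,j+1}\,g_{ij}. \tag{6}$$

*The table.* Choose $H$ disjoint groups of $d_q$ dimensions, and label two values of each dimension by $\pm1$. Fill these dimensions with independent uniform signs, independent of $(\theta,x)$. Fix all other entries. Let $\mathrm{par}_{ij}$ be the product of user $i$'s signs in group $j$.

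*The analyst.* The analyst holds the signs $\xi_{ij}=x_{ij}\,\mathrm{par}_{ij}$. It assigns a sign $\sigma_b$ to each block $b$, starting with $\sigma_b=1$ at level $0$. In round $j=1,\dots,H$ it estimates, for every level-$j$ block $B$,

$$Q_B=\sum_{b\text{ child of }B}\sigma_b\sum_{i\in b}x_{ij}=\sum_{b\text{ child of }B}\ \sum_{i\in b}\sigma_b\,\xi_{ij}\,\mathrm{par}_{ij}.$$

To do so, it takes a Hadamard matrix of order $n_0/s_j$. Each row defines a signed sum of the $Q_B$, which is a sum of the $\mathrm{par}_{ij}$ with signs known to the analyst. Split the users into two cohorts according to these signs. In each cohort, count each of the $2^{d_q-1}$ patterns of group $j$ with product $+1$.

These $2^{d_q}$ COUNT queries determine the signed sum. Accurate answers give it within $2^{d_q+1}E\sqrt n$. Since $s_j\ge2^j$, all rounds together use at most $2^{d_q}n$ queries.

Inverting the Hadamard matrix gives estimates $\hat Q_B$. Let $\mathcal G_j$ be the event that all answers in the first $j$ rounds are accurate. By orthogonality and $n\le2n_0$, on $\mathcal G_j$ we have

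$$\operatorname{avg}_B(\hat Q_B-Q_B)^2\le2\,(2^{d_q+1}E)^2s_j,$$

where the average is over level-$j$ blocks. With $E'=9\cdot2^{d_q}E$, Cauchy–Schwarz yields

$$\operatorname{avg}_B\mathbf E\bigl[|\hat Q_B-Q_B|\,|\psi_B|\,\mathbf 1_{\mathcal G_j}\bigr]\le E'\sqrt{s_j}. \tag{7}$$

The analyst obtains $\hat\theta_B$ by clipping $\hat Q_B/N_j$ to $[-1,1]$, except that for $j=1$ it clips $\hat Q_B/(\gamma N_1)$. It then draws $\sigma_B\in\{\pm1\}$ with mean $\hat\theta_B$, using fresh coins.

Let $\Omega$ consist of the table and all coins of the mechanism and the analyst. It is independent of $(\theta,x)$. Everything in the first $j$ rounds, including $\mathcal G_j$ and the level-$j$ signs, is a function of $(\Omega,x_{\le j})$.

*Step 1: accurate answers reveal the parameters.* Define

$$e_j=\operatorname{avg}_B\mathbf E\bigl[|\hat\theta_B-\theta_B|\,|\psi_B|\,\mathbf 1_{\mathcal G_j}\bigr].$$

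At level $1$, given $\theta$, the sum $Q_B$ has mean $\gamma N_1\theta_B$ and variance at most $s_1$. Clipping cannot increase the error, so (5) and (7) give

$$e_1\le2H(E'+2)/\sqrt M.$$

Now let $B$ have level $j+1\ge2$. For its children $b$, put

$$S_b=\sum_{i\in b}g_{ij},\qquad W_B=\frac1{N_{j+1}}\sum_b\sigma_bS_b.$$

By (6), given $(\theta,x_{\le j},\Omega)$, the sum $Q_B$ has mean $N_{j+1}\theta_BW_B$ and variance at most $s_{j+1}$. Moreover,

$$|\hat\theta_B-\theta_B|\le\frac{|\hat Q_B-Q_B|}{N_{j+1}}+\Bigl|\frac{Q_B}{N_{j+1}}-\theta_BW_B\Bigr|+|\theta_B|\,|W_B-1|.$$

The parameter $\theta_B$ is independent of $(W_B,\mathcal G_j)$, because the law of $x_{\le j}$ involves only parameters of level at most $j$. Using $\mathbf E|\theta_B\psi_B|=1$, (5) and (7), we obtain

$$e_{j+1}\le\frac{E'+2}{\sqrt M}+\operatorname{avg}_B\mathbf E\bigl[|W_B-1|\,\mathbf 1_{\mathcal G_j}\bigr]. \tag{8}$$

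Decompose

$$N_{j+1}(W_B-1)=\sum_b\sigma_b(S_b-\psi_b)+\sum_b(\sigma_b-\hat\theta_b)\psi_b+\sum_b(\theta_b\psi_b-1)+\sum_b(\hat\theta_b-\theta_b)\psi_b.$$

For the first sum, condition on $\Omega$, on $x_{\le j}$ and on the parameters below level $j$. This fixes the signs $\sigma_b$. The $\theta_b$ are then independent, with densities proportional to $\rho(\theta_b)\prod_{i\in b}p_{ij}$. Such a density vanishes at $\pm1$ and has logarithmic derivative $S_b-\psi_b$. Hence the terms are conditionally independent with mean zero.

Unconditionally, $\mathbf E(S_b-\psi_b)^2\le s_j+\pi^2$, since given $\theta$ the $g_{ij}$ are independent, centered and bounded by $1$. So the first sum has second moment at most $(1+\pi^2)s_{j+1}$.

The terms of the second sum are centered and uncorrelated, because the signs are drawn with fresh coins. The terms of the third sum are centered and independent. Each of these two sums has second moment at most $\pi^2N_{j+1}\le\pi^2s_{j+1}$.

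The first three sums thus have total expected absolute value at most $10\sqrt{s_{j+1}}$. The fourth contributes at most $e_j$ to (8). By (5),

$$e_{j+1}\le e_j+\frac{E'+12}{\sqrt M},$$

and therefore

$$e_H\le\frac{H(3E'+16)}{\sqrt M}\le\frac{27\cdot2^{d_q}H(E+1)}{\sqrt M}. \tag{9}$$

*Step 2: the top parameters are invisible.* The whole interaction is a function of the coins, the entries $t_i[I_i]$, and the signs $\xi$. Condition on the coins and these entries, which are independent of $(\theta,x)$.

Since $|I_i|<Hd_q$, each user $i$ has a group $j(i)$ that contains an unread dimension. Then $\xi_{i,j(i)}$ is a uniform sign, independent of $(\theta,x)$ and of the other signs in $\xi$. The user's remaining signs depend on $(\theta,x)$ only through $(x_{ij})_{j\ne j(i)}$. Summing $p_{iH}$ over any one coordinate removes the term containing $\theta_{iH}$. So the conditional law of $\xi$ given $\theta$ does not involve the level-$H$ parameters.

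Consequently, for each level-$H$ block $B$, the estimate $\hat\theta_B$ is independent of $\theta_B$. Since $\rho\le1$, each of the events $|\theta_B-\hat\theta_B|\le1/16$ and $|\theta_B|\le1/16$ has probability at most $1/8$. With probability at least $1/4$, neither occurs and $\mathcal G_H$ holds. Using $|\psi_B|\ge\pi^2|\theta_B|/2$,

$$e_H\ge\frac14\cdot\frac1{16}\cdot\frac{\pi^2}{32}>\frac1{210}.$$

Combining this with (9) and $\sqrt{2M}>n^{\alpha_\ell}$ gives $E+1\ge n^{\alpha_\ell}/(10^4\,2^{d_q}H)$. □

### Proof of Theorem 7

For large $n$ we have $n^2\ge2^{d_q}n$, and every COUNT query has $\|w\|_2\le\sqrt n$. Part i) then follows from Theorem 6, Theorem 5 and Lemma 3.

For part ii), take $\ell=\lceil\log_2\log_2n\rceil$ in Theorem 5. Then $n^{\alpha_\ell}\le2$, and both $K$ and $2^\ell$ are polylogarithmic in $n$.

Conversely, suppose a mechanism reads at most $(1-c)d_q\log_2\log_2n$ dimensions, and take $\ell=\lfloor(1-c)\log_2\log_2n\rfloor$. For large $n$ the hypotheses of Theorem 6 hold, and $n^{\alpha_\ell}\ge2^{(\log_2n)^c/4}$. This exceeds every fixed power of $\log n$. □
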